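\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Bounds on the Parameter Bias of Multivariate Low-Rank SPDE State-Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the parameter bias caused by the finite element approximation in the multivariate Low-Rank State-Space Model of Rodeschini et al.\ (2025), who bound it by $\mathcal O(h)$ for a mesh of width $h$. For $m$ well-spread, possibly heterotopic sites and a quasi-uniform mesh with $R\asymp h^{-2}$ vertices, we prove that the bias is $\mathcal O\{h^2\ell(\sqrt m+\ell)\log m\}$, where $\ell=\log(e+R/m)$. The bound is uniform in the length of the series and holds with or without mass lumping. For a fixed network it improves $\mathcal O(h)$ to $\mathcal O\{h^2\log^2(1/h)\}$. In the low-rank regime $R\le m$ it reads $\mathcal O(\sqrt m\log m/R)$. We show that both orders are attained, logarithms included. A rank growing faster than $\sqrt m\log m$ is therefore sufficient, and in general necessary, for the bias to vanish.
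\end{abstract}

\section{Introduction}

Environmental monitoring networks record several variables over long periods, often at sites that differ from one variable to another. Gaussian State-Space Models (SSMs) describe such heterotopic data well, but each step of the Kalman filter has a cost that is cubic in the number $m$ of sites. Large networks therefore call for an approximate model. When this model is fitted by maximum likelihood, the target is the pseudo-true parameter, which minimises a Kullback--Leibler divergence \citep{white}. Its distance from the true parameter is a bias that longer series do not remove, and low-rank likelihoods are known to be fragile \citep{stein}.

The Low-Rank State-Space Model (LR-SSM) of \citet{source} represents each Mat\'ern innovation on a mesh with $R$ vertices, following the Stochastic Partial Differential Equation (SPDE) approach of \citet{lrl}. Their Theorem~4 states that the parameter bias is $\mathcal O(h)$, where $h$ is the mesh width. This is also the order of their bound on the root mean square error of the field. The result leaves open whether the order is exact, and how the bias depends on $m$. The second question matters because the model is intended for $R\ll m$.

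The numerical analysis of the SPDE approach suggests a better order. Weak errors converge faster than strong ones \citep{bkk}. In particular, under Dirichlet conditions and without mass lumping, \citet{ck} bound the uniform error of the covariance function, at the smoothness considered here, by $\mathcal O(h^{\gamma})$ for every $\gamma<2$. \citet{abs} treat mass lumping, with the covariance error measured in $L^2$. For a fixed network, a standard perturbation argument turns a uniform covariance bound into a bias bound of the same order. However, an entrywise error $h^\gamma$ controls the covariance matrix only up to $mh^\gamma$, which is not small when $R\le m$.

On the statistical side, \citet{say} show that $R\ll m$ basis functions can preserve posterior contraction rates when the covariance parameters are fixed, and \citet{bolin} bounds the effect of the discretisation on regression coefficients. \citet{guinness} shows that the SPDE approximation distorts high frequencies on grids, and documents the resulting parameter bias by simulation. We are not aware of an earlier sharp bound on the bias of the LR-SSM parameters.

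In this paper, we bound this bias jointly in $h$ and $m$. For a fixed network, the worst-case order is exactly $h^2\log^2(1/h)$. In the low-rank regime, it is exactly $\min\{1,\sqrt m\log m/R\}$. The proof has two parts. The first bounds the \emph{relative} error of the covariance matrix. The second converts this bound into parameter bounds, one group of parameters at a time. It needs neither a Taylor expansion of the likelihood nor an assumption on the Fisher information.

Section~\ref{sec:frame} presents the models and the results. Section~\ref{sec:rank} discusses the choice of the rank, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{State-Space Model Framework}\label{sec:frame}

Let $\Omega\subset\R^2$. The $p$-variate observations and the $q$-variate latent process satisfy
\begin{align*}
\bm y(s,t)&=\bm X(s,t)^\top\beta+W\bm z(s,t)+\bm\varepsilon(s,t),\\
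\bm z(s,t)&=\diag(f)\,\bm z(s,t-1)+\bm\eta(s,t),
\end{align*}
where $\bm z$ is stationary in time. The errors are Gaussian with variances $\sigma^2=(\sigma_1^2,\dots,\sigma_p^2)$, and are independent of $\bm z$ and across variables, sites and times. The innovations are independent across components and times. They are Mat\'ern fields of smoothness one, defined as in Theorem~2 of \citet{source} by the SPDE with Neumann conditions:
\[
L_{\kappa_j}\eta_j=\sqrt{4\pi}\,\kappa_j\,\mathcal W,\qquad L_\kappa=\kappa^2-\Delta .
\]
Here $\mathcal W$ is white noise, and the scaling gives unit variance on the whole plane.

Variable $i$ is observed at the sites of a finite set $\cS_i\subset\Omega$ at times $1,\dots,T$, and $m=\sum_i|\cS_i|$. The parameter vector is $\bm\pi=(\beta,\sigma^2,f,W,\kappa)$. We describe its covariance part by the equivalent coordinates
\[
\vt=(\sigma^2,f,U,\kappa),\qquad U=(u_1,\dots,u_q)=\sqrt{4\pi}\,W\diag(\kappa).
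\]
The matrix $U$ is the multivariate counterpart of the microergodic parameter of \citet{zhang}. We write $S_\vt$ for the $Tm\times Tm$ covariance matrix of the data.

\subsection{Low-Rank Model and Pseudo-True Parameter}

Consider a triangulation of $\Omega$ with $R$ vertices and longest edge $h$. Let $V_h$ be the space of continuous piecewise linear functions, with mass matrix $\bm C$ and stiffness matrix $\bm G$. The LR-SSM replaces $\eta_j$ by the centred Gaussian element of $V_h$ whose nodal values have precision
\[
(4\pi\kappa_j^2)^{-1}\bm K\bm C^{-1}\bm K,\qquad \bm K=\kappa_j^2\bm C+\bm G .
\]
We call this the \emph{Galerkin} scheme. In the \emph{lumped} scheme, $\bm C$ is replaced throughout by the diagonal matrix of its row sums. In either case, $S^h_\vt$ denotes the resulting covariance matrix of the data.

Let $\bm\pi^0$ be the true parameter. A pseudo-true parameter $\bm\pi^\star$ is any minimiser, over $\beta$ and $\vt\in\Theta$, of $D_{KL}(\mathcal P_{\bm\pi^0}\|\mathcal P^h_{\bm\pi})$, where $\mathcal P$ and $\mathcal P^h$ are the laws of the data under the SSM and the LR-SSM. \citet{source} phrase their result through the marginal law of $\bm y(s,t)$. We use the joint law, because it is the one that the likelihood fits, and because a single time point cannot separate $f_j$ from the scale of the $j$th column of $W$.

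\subsection{Bias Bounds and Their Sharpness}

\begin{assumption}\label{a:mesh}
$\Omega$ is a bounded open convex polygon, and every triangle of the mesh contains a disc of radius $c_0h$. Hence $R\asymp h^{-2}$.
\end{assumption}

\begin{assumption}\label{a:par}
The stacked covariate matrix has full column rank. The set $\Theta$ is compact and contains $\vt^0$ in its interior. On $\Theta$ we have $\sigma_i^2>0$, $\kappa_j>0$, $1>f_1>\dots>f_q>-1$ and $\operatorname{rank}W=q$, and a designated entry of each column of $W$ is positive.
\end{assumption}

Assumption~\ref{a:par} follows the identifiability conventions of \citet{source}. The means enter the divergence through a positive definite quadratic form in $\beta-\beta^0$. Thus $\beta^\star=\beta^0$, as in their Theorem~4, and $\vt^\star$ minimises
\[
\mathcal D(\vt)=\tr\{(S^h_\vt)^{-1}S_{\vt^0}\}+\log\det S^h_\vt .
\]

\begin{assumption}\label{a:des}
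There is a disc $\Omega_0\subset\Omega$ such that, for each $i$: (i) the discs of radius $c_0m^{-1/2}$ centred at the points of $\cS_i$ are disjoint and lie in $\Omega$; (ii) every point of $\Omega_0$ is within distance $m^{-1/2}/c_0$ of $\cS_i$.
\end{assumption}

Assumption~\ref{a:des} imposes no relation between the positions of the sites of different variables. It covers isotopic and heterotopic networks, and it allows the mesh to extend beyond the monitored region. Unless stated otherwise, constants depend only on $\Omega,\Omega_0,c_0,p,q,\Theta$ and $\vt^0$. They do not depend on $h$, $m$ or $T$. Set
\[
\ell=\log(e+R/m),\qquad \eps=h^2\ell\,(\sqrt m+\ell).
\]

\begin{theorem}[Uniform Bound on the Bias]\label{t:main}
Let Assumptions~\ref{a:mesh}--\ref{a:des} hold. There are constants $C$ and $m_0$ such that, for all $m\ge m_0$, all $T\ge2$, all $h$ and both schemes, every pseudo-true parameter satisfies
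\[
|\bm\pi^\star-\bm\pi^0|\le C\eps\log m,\qquad
|\sigma^{2,\star}-\sigma^{2,0}|+|f^\star-f^0|+|U^\star-U^0|\le C\eps .
\]
In particular, $|\bm\pi^\star-\bm\pi^0|\le C\sqrt m\log m/R$ whenever $R\le m$.
\end{theorem}

Appendices~\ref{app:cov} and~\ref{app:main} contain the proof. It uses the true covariance matrix only through its relative distance from $S_{\vt^0}$. If that matrix merely lies between $(1-b)S_{\vt^0}$ and $(1+b)S_{\vt^0}$, the two displayed bounds hold with $\eps+b$ in place of $\eps$. For data from a whole-plane Mat\'ern field, $b$ accounts for the boundary effect, which mesh refinement does not remove.

The next result concerns a fixed network, which may be small and need not satisfy Assumption~\ref{a:des}.

\begin{theorem}[Exact Order for a Fixed Network]\label{t:fixed}
Let Assumptions~\ref{a:mesh}--\ref{a:par} hold. Fix the sites and $T$, and let the constants depend on them. The following holds for both schemes.

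(i) If $S_\vt\ne S_{\vt^0}$ for all $\vt\in\Theta\setminus\{\vt^0\}$, and the Fisher information of the SSM at $\vt^0$ is non-singular, then $|\bm\pi^\star-\bm\pi^0|\le Ch^2\log^2(1/h)$ for all small $h$.

(ii) Let $\Omega=(-1,1)^2$, and let some variable with a non-zero row of $W^0$ be observed at the origin. For every large $n$ such that all sites lie in $n^{-1}\mathbb Z^2$, there is a Delaunay triangulation of $n^{-1}\mathbb Z^2\cap\overline\Omega$, with $h=\sqrt2/n$, for which $|\bm\pi^\star-\bm\pi^0|\ge ch^2\log^2(1/h)$.
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. Non-singularity of the Fisher information is also used by \citet{source} in deriving the order $h$.

To show that the dependence on $m$ is sharp, take a mesh whose triangles have equal areas, such as a regular mesh of a square. Split each triangle into $n^2$ congruent ones. In each of these, place three sites whose barycentric coordinates are the permutations of $(2/3,1/6,1/6)$. We call this the \emph{balanced network of order $n$}. It has $m\asymp n^2R$ sites, and it satisfies Assumption~\ref{a:des}, possibly with a smaller $c_0$ that does not depend on $n$ or $h$.

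\begin{theorem}[Exact Order in the Low-Rank Regime]\label{t:low}
Let Assumptions~\ref{a:mesh}--\ref{a:par} hold with $p=q=1$ and $f^0=0$, and use the Galerkin scheme. There is $n_0$ such that, for every equal-area mesh, every balanced network of order $n\ge n_0$ and every $T\ge2$,
\[
|\bm\pi^\star-\bm\pi^0|\asymp\min\Big\{1,\ \frac{\sqrt m\,\log m}{R}\Big\}.
\]
\end{theorem}

We establish this in Appendix~\ref{app:low}. All parameters, including $f$ and $\sigma^2$, are fitted.

\section{Choice of the Rank}\label{sec:rank}

By Theorem~\ref{t:main}, the bias vanishes whenever $R/(\sqrt m\log m)\to\infty$, so the reduction ratio $R/m$ may tend to zero almost as fast as $m^{-1/2}$. Theorem~\ref{t:low} shows that this condition cannot be weakened in general. For $\sigma^2$, $f$ and $U$, the condition $R/\sqrt m\to\infty$ is enough.

If the reduction ratio is held fixed, then $\sqrt m\asymp1/h$, and the bias in Theorem~\ref{t:low} is of order $h\log(1/h)$. The bound $\mathcal O(h)$ is thus pessimistic for a fixed network, but it cannot hold uniformly in $m$, even at a fixed reduction ratio.

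An informal explanation is as follows. About $\sqrt m$ spatial modes rise above the measurement noise, and the mesh distorts the variance of the $k$th mode by a relative amount $h^2k$. The fit compensates by moving $U$ by about $h^2\sqrt m$. This spoils the lowest modes, and $\kappa$ moves to repair them. Since $\kappa$ acts on the $k$th mode with weight $1/k$, a harmonic sum appears and produces the factor $\log m$.

\section{Conclusion}\label{sec:conc}

We have bounded the parameter bias of the LR-SSM jointly in the mesh width and the size of the network, and we have shown that the bound is attained both for fixed networks and in the low-rank regime. Some questions remain open. We do not prove sharpness when $m$ and $R/m$ both diverge, and the lower bound of Theorem~\ref{t:low} concerns the Galerkin scheme only. Strongly graded meshes, non-convex domains and other smoothness values are not covered.

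\appendix
\section*{Appendix}

Appendix~\ref{app:not} lists the finite element results that we use. Appendix~\ref{app:cov} bounds the relative covariance error, and Appendices~\ref{app:main}--\ref{app:low} prove the three theorems.

\section{Notation and Finite Element Tools}\label{app:not}

We write $a\lesssim b$ for $a\le Cb$, and $|\cdot|$ for Euclidean and Frobenius norms. The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$; for operators, $\|\cdot\|$ is the operator norm. Let $a_\kappa(w,\chi)=\kappa^2(w,\chi)+(\nabla w,\nabla\chi)$. Denote by $\Pi_h$ the $a_\kappa$-orthogonal projection onto $V_h$, and by $I_h$ the nodal interpolant.

The mass matrix of the chosen scheme defines an inner product $(\cdot,\cdot)_h$ on $V_h$. On a triangle $E$, lumping adds $|E|\sum_{i<j}(w_i-w_j)^2/12$ to $\int_Ew^2$, where the $w_i$ are the nodal values. Hence, on $V_h$,
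\begin{equation}\label{e:lump}
\|w\|\le\|w\|_h\le2\|w\|,\qquad |(w,\chi)_h-(w,\chi)|\lesssim h^2\|\nabla w\|\|\nabla\chi\| .
\end{equation}
Define $L^h_\kappa$ on $V_h$ by $(L^h_\kappa w,\chi)_h=\kappa^2(w,\chi)_h+(\nabla w,\nabla\chi)$, and put $L=L_1$ and $L^h=L_1^h$. For a finite signed measure $\mu$, define $G_\kappa\mu\in L^2(\Omega)$ and $G^h_\kappa\mu\in V_h$ by
\[
(G_\kappa\mu,\phi)=\int L_\kappa^{-1}\phi\,d\mu\quad(\phi\in L^2),\qquad
(G^h_\kappa\mu,\phi)_h=\int (L^h_\kappa)^{-1}\phi\,d\mu\quad(\phi\in V_h).
\]
The variance of $\int\eta_j\,d\mu$ is $4\pi\kappa_j^2\|G_{\kappa_j}\mu\|^2$ in the SSM and $4\pi\kappa_j^2\|G^h_{\kappa_j}\mu\|_h^2$ in the LR-SSM.

The following classical facts hold under Assumption~\ref{a:mesh}, uniformly for $\kappa$ in compact subsets of $(0,\infty)$. For (F1), see \citet[Section 3.2.1]{grisvard} and \citet{bs}. Fact (F3) is the discrete Sobolev inequality \citep[Section 4.9]{bs}, together with its rescaled form applied to $\chi$ minus its mean. Fact (F4) is the interior estimate of \citet{sw77,sw95}. In (F3) and (F4), $B$ is a disc with centre $s$ and radius $\varrho\ge k_0h$ whose double lies in $\Omega$, and $k_0\ge2$ is a constant.

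\begin{itemize}
\item[(F1)] $\|L_\kappa^{-1}\phi\|_{H^2}\lesssim\|\phi\|$. For $w\in H^2(\Omega)$, $\chi\in V_h$ and every triangle $E$,
\begin{gather*}
\|w-\Pi_hw\|+\|w-I_hw\|\lesssim h^2\|w\|_{H^2},\qquad \|w-I_hw\|_{L^\infty(E)}\lesssim h\|D^2w\|_{L^2(E)},\\
\|\chi\|_{L^\infty(E)}+\|\nabla\chi\|_{L^2(E)}\lesssim h^{-1}\|\chi\|_{L^2(E)} .
\end{gather*}
\item[(F2)] The $k$th eigenvalues of $L_\kappa$ and of $L^h_\kappa$ are of order $k$. For $L_\kappa$ this is Weyl's law. For $L_\kappa^h$, the lower bound follows by the min--max principle. The upper bound follows from disjointly supported bumps if $k\le cR$, and from (F1) otherwise.
\item[(F3)] For $\chi\in V_h$, $\|\chi\|_{L^\infty}^2\lesssim\log(e+R)\|\chi\|_{H^1}^2$ and
\[
\chi(s)^2\lesssim\varrho^{-2}\|\chi\|^2_{L^2(B)}+\log(\varrho/h)\|\nabla\chi\|^2_{L^2(B)} .
\]
\item[(F4)] Let $w$ be locally Lipschitz, let $w_h\in V_h$, and let $a_\kappa(w-w_h,\chi)=0$ for all $\chi\in V_h$ supported in $B$. Then
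\[
|(w-w_h)(s)|\lesssim\log(\varrho/h)\|w-I_hw\|_{L^\infty(B)}+\varrho^{-1}\|w-w_h\|_{L^2(B)} .
\]
\end{itemize}

\section{Relative Error of the Covariance Matrix}\label{app:cov}

Of Assumption~\ref{a:des}, only part (i) is used here. List the sites of all variables, with repetitions, as $s_1,\dots,s_m$, and put $|w|_\cS^2=\sum_aw(s_a)^2$. Let $B_a$ be the disc with centre $s_a$ and radius $r=c_0m^{-1/2}$. No point lies in more than $p$ of these discs. We call the mesh \emph{fine} if $h\le r/(4k_0)$, in which case $\log(r/h)\asymp\ell$. Otherwise we call it \emph{coarse}, in which case $h\lesssim h^2\sqrt m$.

\begin{lemma}\label{l:samp}
For $w\in H^2(\Omega)$ and $\chi\in V_h$,
\begin{align}
|w-\Pi_hw|_\cS&\lesssim(h+h^2\sqrt m)\|w\|_{H^2},\label{e:s1}\\
|\chi|_\cS&\lesssim\sqrt m\,\|\chi\|+\ell^{1/2}\|\nabla\chi\|,\label{e:s2}\\
|\chi|_\cS&\lesssim\sqrt m\,\|\chi\|+m^{-1/2}\|L^h\chi\|.\label{e:s3}
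\end{align}
\end{lemma}

\begin{proof}
A triangle contains $\mathcal O(1+mh^2)$ sites. Inserting $I_hw$ and using (F1) gives $\sum_E\|w-\Pi_hw\|^2_{L^\infty(E)}\lesssim h^2\|w\|_{H^2}^2$, and \eqref{e:s1} follows. On a coarse mesh, the same count and (F1) give $|\chi|_\cS\lesssim\sqrt m\|\chi\|$, which implies \eqref{e:s2} and \eqref{e:s3}.

On a fine mesh, \eqref{e:s2} follows from (F3). For \eqref{e:s3}, take $\kappa=1$ and let $\phi\in V_h$ satisfy $(\phi,\cdot)=a_1(\chi,\cdot)$ on $V_h$. By the norm equivalence in \eqref{e:lump}, $\|\phi\|\lesssim\|L^h\chi\|$. The function $w=L^{-1}\phi$ has $\Pi_hw=\chi$, so $\|w\|\le\|\chi\|+Ch^2\|\phi\|$. The Sobolev inequality on the discs $B_a$ gives $|w|_\cS\lesssim r^{-1}\|w\|+r\|\phi\|$. Now add \eqref{e:s1} and use $h\le r$.
\end{proof}

\begin{proposition}\label{p:cov}
If $\eps\le1$, then for both schemes and all $\vt\in\Theta$,
\[
(1-C\eps)S_\vt\preceq S^h_\vt\preceq(1+C\eps)S_\vt .
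\]
The difference between the matrices of the two schemes lies between $\pm Ch^2(\sqrt m+\ell)S_\vt$.
\end{proposition}

\begin{proof}
Let $A_f=(f^{|t-t'|}/(1-f^2))_{t,t'\le T}$. This is a Toeplitz matrix with symbol $|1-fe^{\mathrm i\lambda}|^{-2}$. For $f$ in a compact subset of $(-1,1)$, its eigenvalues are therefore of order one, and $A_f$ and $A_f^{1/2}$ are Lipschitz in $f$ in operator norm, uniformly in $T$. For $v\in\R^{Tm}$ put $\mu_{t,i}=\sum_{s\in\cS_i}v_{t,i,s}\delta_s$. Then
\begin{equation}\label{e:quad}
v^\top S_\vt v=\sum_{t,i,s}\sigma_i^2v_{t,i,s}^2+\sum_{j,t}\Big\|G_{\kappa_j}\sum_{t',i}(A_{f_j}^{1/2})_{tt'}U_{ij}\,\mu_{t',i}\Big\|^2,
\end{equation}
and likewise for $S_\vt^h$. The squared coefficients of the measures on the right sum to $\mathcal O(|v|^2)$, and $|v|^2\lesssim v^\top S_\vt v$. It therefore suffices to take $\mu=\sum_av_a\delta_{s_a}$ with $v\in\R^m$, to put $g=G_\kappa\mu$, and to prove
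\begin{equation}\label{e:goal}
\big|\,\|G^h_\kappa\mu\|_h^2-\|g\|^2\big|\lesssim\eps\,(\|g\|^2+|v|^2).
\end{equation}

\emph{Galerkin scheme.} Let $g_h=G^h_\kappa\mu$. For $\phi\in L^2$ and $w=L_\kappa^{-1}\phi$, we have $(g_h,\phi)=a_\kappa(g_h,\Pi_hw)=\int\Pi_hw\,d\mu$. Thus $(g-g_h,\phi)=\int(w-\Pi_hw)\,d\mu$. By \eqref{e:s1}, whatever the size of $\eps$,
\begin{equation}\label{e:strong}
\|g-g_h\|\lesssim(h+h^2\sqrt m)|v| .
\end{equation}
Now take $\phi=g$, so that $w=L_\kappa^{-1}g$. Then
\[
\|g\|^2-\|g_h\|^2=2\int(w-\Pi_hw)\,d\mu-\|g-g_h\|^2 .
\]
The last term is $\mathcal O(\eps|v|^2)$. It remains to prove
\begin{equation}\label{e:pt}
|w-\Pi_hw|_\cS\lesssim\eps(\|g\|+|v|).
\end{equation}
On a coarse mesh this follows from \eqref{e:s1}, so suppose that the mesh is fine.

We first remove the singularities of $w$. Let $\Phi(x)$ be $|x|^2\log|x|/(8\pi)$ times a smooth cut-off that equals one near $0$ and is supported in the open unit disc. Then $\Delta^2\Phi-\delta_0$ is smooth. Put
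\[
w_1=\sum_av_a\,r^2\Phi\{(\cdot-s_a)/r\},\qquad w_2=w-w_1 .
\]
By bounded overlap, $\|w_1\|_{H^2}\lesssim r|v|$, and $L_\kappa^2w_1=\mu-\phi_1$ with $\|\phi_1\|\lesssim|v|/r$. Since $w_1$ has compact support in $\Omega$, it follows that $L_\kappa w_2=L_\kappa^{-1}\phi_1$. By (F1), every second derivative $z$ of $w_2$ satisfies
\[
\|z\|\lesssim\|g\|+r|v|,\qquad\|\Delta z\|\lesssim\|g\|+|v|/r .
\]
The rescaled interior estimate $\|z\|_{L^\infty(\frac34B_a)}\lesssim r^{-1}\|z\|_{L^2(B_a)}+r\|\Delta z\|_{L^2(B_a)}$ then gives
\[
\sum_a\|D^2w_2\|^2_{L^\infty(\frac34B_a)}\lesssim m\|g\|^2+|v|^2 .
\]
The second derivatives of $r^2\Phi(x/r)$ are $\mathcal O\{1+\log^+(r/|x|)\}$. By (F1), each translate of this function has uniform interpolation error $\mathcal O(h^2\ell)$. Each disc meets boundedly many others, so
\[
\Big(\sum_a\|w-I_hw\|^2_{L^\infty(\frac12B_a)}\Big)^{1/2}\lesssim h^2(\sqrt m\|g\|+\ell|v|).
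\]
Apply (F4) on each disc $\frac12B_a$, sum the squares, and use $\|w-\Pi_hw\|\lesssim h^2\|g\|$. This proves \eqref{e:pt}.

\emph{Lumped scheme.} Let $\tilde g_h$ be the lumped counterpart of $g_h$. Subtracting their equations and using \eqref{e:lump} gives
\begin{equation}\label{e:lg}
\|\tilde g_h-g_h\|_{H^1}\lesssim h^2\|g_h\|_{H^1},\qquad
\big|\,\|\tilde g_h\|_h^2-\|g_h\|^2\big|\lesssim h^2\|g_h\|_{H^1}^2 .
\end{equation}
Also $\|g_h\|_{H^1}^2\lesssim\int g_h\,d\mu\le|v|\,|g_h|_\cS$. By \eqref{e:s2} and \eqref{e:strong},
\[
\|g_h\|_{H^1}^2\lesssim\sqrt m\,|v|\|g_h\|+\ell|v|^2\lesssim(\sqrt m+\ell)(\|g\|^2+|v|^2).
\]
This proves the second assertion, and with it \eqref{e:goal} for the lumped scheme.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{app:main}

\subsection{Preliminary Results}

For $v\in\R^{Tm}$, put $g(v)=(G_1\mu_{t,i})_{t,i}\in\R^T\otimes\R^p\otimes L^2(\Omega)$. We have $G_\kappa=J_\kappa G_1$ with $J_\kappa=LL_\kappa^{-1}$, so \eqref{e:quad} becomes
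\[
\|v\|_\vt^2:=v^\top S_\vt v=\sum_{t,i,s}\sigma_i^2v_{t,i,s}^2+\|F_\vt\,g(v)\|^2,\qquad
F_\vt=\big(A_{f_j}^{1/2}\otimes u_j^\top\otimes J_{\kappa_j}\big)_{j\le q}.
\]
The operator $F_\vt$ is bounded and Lipschitz in $\vt$, uniformly in $T$. For $k\ge0$, let $Z_k$ be the space of those $v$ for which every component of $g(v)$ is orthogonal to the first $k$ eigenfunctions of $L$. Its codimension is at most $pTk$. By (F2), on the orthogonal complement of these eigenfunctions,
\begin{equation}\label{e:J}
\|J_\kappa-I\|\lesssim\frac1{k+1},\qquad\|J_\kappa J_{\kappa'}^{-1}-I\|\lesssim\frac{|\kappa-\kappa'|}{k+1}.
\end{equation}
The same definitions and bounds apply on $(V_h,(\cdot,\cdot)_h)$, giving $g^h(v)$, $\|v\|_{\vt,h}$ and $Z_k^h$. For $k\ge R$, all discrete eigenfunctions are used. Moreover,
\begin{equation}\label{e:tail}
\|g^h(v)\|_h\lesssim\sqrt m\,|v|/k\qquad(v\in Z_k^h,\ 1\le k\le m).
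\end{equation}
Indeed, let $g=G_1^h\mu_{t,i}$ and $\chi=(L^h)^{-1}g$. Then $\|g\|_h^2=\int\chi\,d\mu_{t,i}$, while \eqref{e:s3} and (F2) give $|\chi|_\cS\lesssim(\sqrt m/k+m^{-1/2})\|g\|_h$.

For a comparison parameter $\bar\vt\in\Theta$ and $v\neq0$, define
\[
\rho(v)=\frac{\|v\|_{\bar\vt}}{\|v\|_{\vt^\star}}-1,\qquad
\rho^h(v)=\frac{\|v\|_{\bar\vt,h}}{\|v\|_{\vt^\star,h}}-1 .
\]
For small $\eps$, Proposition~\ref{p:cov} gives $1+\rho^h=(1+\rho)\{1+\mathcal O(\eps)\}$, and hence
\begin{equation}\label{e:tr}
|\rho^h(v)|\ge|\rho(v)|/2-C\eps .
\end{equation}
The next lemma is the only place where the minimality of $\vt^\star$ enters.

\begin{lemma}[Comparison]\label{l:comp}
Suppose that $(1-\omega)S^h_{\bar\vt}\preceq S_{\vt^0}\preceq(1+\omega)S^h_{\bar\vt}$ with $\omega\le1/2$. Suppose also that $|\rho^h|\ge\tau>0$ on a subspace of dimension $N$, and that $|\rho^h|\le\tau_k\le\infty$ on $Z^h_k$ for $1\le k\le m$. Then
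\[
N\tau^2\lesssim T\omega\Big(\omega+\sum_{k=1}^m\min\{\tau_k,\omega\}\Big).
\]
\end{lemma}

\begin{proof}
Put $\bar S=S^h_{\bar\vt}$ and $H=\bar S^{1/2}(S^h_{\vt^\star})^{-1}\bar S^{1/2}$. The eigenvalues of $H$ are $(1+\rho_i)^2$, where the $\rho_i$ are the min--max values of $\rho^h$. Write $\bar S^{-1/2}S_{\vt^0}\bar S^{-1/2}=I+X$, so that $\|X\|\le\omega$. Since $\log(1+\rho_i)\le\rho_i$,
\[
0\ge\mathcal D(\vt^\star)-\mathcal D(\bar\vt)=\tr\{(H-I)(I+X)\}-\log\det H
\ge\sum_i\{\rho_i^2-\omega(2|\rho_i|+\rho_i^2)\}.
\]
Thus $\sum\rho_i^2\le4\omega\sum|\rho_i|$. The terms with $|\rho_i|>8\omega$ contribute at most $\frac12\sum\rho_i^2$ to the right-hand side. Therefore
\[
\sum_i\rho_i^2\le64\,\omega\sum_i\min\{|\rho_i|,\omega\}.
\]
Being even and continuous, $\rho^h$ has constant sign on the given subspace. By the min--max principle, at least $N$ of the $|\rho_i|$ are at least $\tau$, and at most $2pTk$ of them exceed $\tau_k$. Sort them in decreasing order and sum in blocks of length $2pT$.
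\end{proof}

\begin{lemma}[Test Vectors]\label{l:test}
For every $n\ge1$, there are an $n$-dimensional space $Y_n\subset L^2(\Omega)$, depending only on $n$ and $\Omega_0$, and a linear map $y\mapsto v_y$ from $\R^T\otimes\R^p\otimes Y_n$ to $\R^{Tm}$, such that
\[
|v_y|+\|g(v_y)-y\|\lesssim n\,m^{-1/2}\|y\| .
\]
\end{lemma}

\begin{proof}
Let $Y_n$ be spanned by $n$ translates of a smooth bump of radius $\asymp n^{-1/2}$, with disjoint supports in $\Omega_0$. It suffices to treat one component $(t,i)$. For $y\in Y_n$, the function $\phi=Ly$ satisfies $\|\phi\|\lesssim n\|y\|$. Partition $\Omega_0$ into the cells $D_s$ of points nearest to $s\in\cS_i$, and set $v_s=\int_{D_s}\phi$. Since $|D_s|\lesssim1/m$, we have $|v|\lesssim m^{-1/2}\|\phi\|$. For $\chi\in L^2$ and $w=L^{-1}\chi$,
\[
(G_1\mu_{t,i}-y,\chi)=\sum_s\int_{D_s}\phi\,\{w(s)-w\}.
\]
Extend $w$ boundedly to $H^2(\R^2)$. The disc $B'_s$ with centre $s$ and radius $m^{-1/2}/c_0$ contains $D_s$, and these discs have bounded overlap. On $B_s'$, the Sobolev and Poincar\'e inequalities give $|w(s)-w|\lesssim\|w\|_{H^2(B_s')}$. The sum is therefore $\mathcal O(m^{-1/2}\|\phi\|\|\chi\|)$.
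\end{proof}

\begin{lemma}[Temporal Identification]\label{l:id}
Let $M_\vt=\sum_jA_{f_j}\otimes u_ju_j^\top$, $M=M_{\vt^\star}-M_{\vt^0}$ and $d_1=|f^\star-f^0|+|U^\star-U^0|$. Then $\|M\|\lesssim d_1$, and there is a subspace $\mathcal E\subset\R^{Tp}$ of dimension at least $c_1T$ on which $|x^\top Mx|\gtrsim d_1|x|^2$.
\end{lemma}

\begin{proof}
The upper bound follows from Lipschitz continuity. Put $\bm F=\diag(f)$ and $V=U(I-\bm F^2)^{-1/2}$. The blocks of $M_\vt$ at lags zero and one are $VV^\top$ and $V\bm FV^\top$. The first determines $V$ up to an orthogonal right factor. The second then determines $f$, and $V$ up to column signs, because the $f_j$ are strictly ordered. Assumption~\ref{a:par} fixes the signs.

The differential of the map from $(f,V)$ to these two blocks is also injective. Indeed, $\dot VV^\top+V\dot V^\top=0$ forces $\dot V=VX$ with $X$ antisymmetric. Then $X\bm F-\bm FX+\dot{\bm F}=0$ forces $\dot{\bm F}=0$ and $X=0$. By compactness, the pairs of blocks at $\vt^\star$ and $\vt^0$ differ by at least $cd_1$. Hence $|M|^2\gtrsim(T-1)d_1^2\gtrsim Td_1^2$. Together with $\|M\|\lesssim d_1$, this shows that at least $c_1T$ eigenvalues of $M$ have the same sign and modulus at least $cd_1$.
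\end{proof}

\subsection{Three Comparisons}

By compactness of $\Theta$, we may assume that $\eps$ is below any fixed positive constant. Put
\[
d=|\vt^\star-\vt^0|\asymp|\bm\pi^\star-\bm\pi^0|,\qquad\omega=\eps+d/\sqrt m .
\]
Since $d\lesssim1$, the number $\omega$ is also small once $m_0$ is large.

\paragraph{Step 1: error variances.}
Take $\bar\vt=\vt^0$. By Proposition~\ref{p:cov}, the first hypothesis of Lemma~\ref{l:comp} holds with $C\eps$. Let $i$ attain $d_\sigma=\max_i|\sigma_i^{2,\star}-\sigma_i^{2,0}|$, and let $k=\lfloor|\cS_i|/(2p)\rfloor$. By Assumption~\ref{a:des}(ii), $k\asymp m$. The vectors of $Z_k^h$ supported on variable $i$ form a space of dimension at least $T|\cS_i|/2$. On this space, \eqref{e:tail} gives $\|g^h(v)\|_h^2\lesssim|v|^2/m$, and hence $|\rho^h|\ge cd_\sigma-Cd/m$. Lemma~\ref{l:comp} with all $\tau_k=\infty$ yields
\[
d_\sigma\lesssim\eps+d/m\le\omega .
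\]

\paragraph{Step 2: $f$ and $U$.}
We show that $d_1\lesssim\omega$. We may assume that $d_1\ge\Lambda\omega$, for a large constant $\Lambda$. Take $\bar\vt=(\sigma^{2,\star},f^0,U^0,\kappa^0)$. By Step~1 and Proposition~\ref{p:cov}, it lies in $\Theta$ and satisfies the first hypothesis of Lemma~\ref{l:comp} with $C\omega$. By \eqref{e:J}, for $v\in Z_k$ with $k\ge1$ and $g=g(v)$,
\begin{equation}\label{e:diff}
\|v\|_{\vt^\star}^2-\|v\|_{\bar\vt}^2=\langle g,(M\otimes I)g\rangle+\mathcal O(d\|g\|^2/k).
\end{equation}
The same holds in the discrete model. For $k\ge\sqrt m$ we have $d/k\le\omega\le d_1$, so \eqref{e:tail} allows $\tau_k=Cd_1m/k^2$. Take $\tau_k=\infty$ for smaller $k$. Splitting the sum at $k=(md_1/\omega)^{1/2}$ gives
\[
\omega+\sum_k\min\{\tau_k,\omega\}\lesssim(md_1\omega)^{1/2}.
\]

For the lower bound, let $n=\lfloor\gamma\sqrt m\rfloor$ with $\gamma>0$ small, and let $k=\lfloor c_1n/(2p)\rfloor$. For $y\in\mathcal E\otimes Y_n$, Lemma~\ref{l:test} gives $|v_y|+\|g(v_y)-y\|\le C\gamma\|y\|$. In particular, $y\mapsto v_y$ is injective, and the vectors $v_y$ that lie in $Z_k$ form a space of dimension at least $c_1Tn/2$. On this space both squared norms in \eqref{e:diff} are $\mathcal O(\|y\|^2)$, while their difference has modulus at least
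\[
\{c-C\gamma-C/(\gamma\Lambda)\}\,d_1\|y\|^2 .
\]
Fix $\gamma$ small, and then $\Lambda$ and $m_0$ large. Then $|\rho|\gtrsim d_1$ on this space, and $|\rho^h|\gtrsim d_1$ by \eqref{e:tr}. Lemma~\ref{l:comp} gives $\sqrt m\,d_1^2\lesssim\omega(md_1\omega)^{1/2}$, that is, $d_1\lesssim\omega$.

\paragraph{Step 3: $\kappa$ and the loading space.}
Let $P$ be the orthogonal projection onto the column space of $U^0$. Put $\bar U=PU^\star$ and
\[
d_\kappa=|\kappa^\star-\kappa^0|,\qquad d_\perp=\sqrt m\,|U^\star-\bar U|,\qquad d_2=d_\kappa+d_\perp .
\]
We show that $d_2\lesssim\omega\log m$, and may assume that $d_2>0$. Take
\[
\bar\vt=(\sigma^{2,\star},f^\star,\bar U,\kappa^0),\qquad\tilde\vt=(\sigma^{2,\star},f^\star,\bar U,\kappa^\star).
\]
The point $\tilde\vt$ is auxiliary and need not lie in $\Theta$. By Steps~1 and~2, $\bar\vt\in\Theta$, and $\bar U=U^0(I+X)$ with $|X|\lesssim\omega$. Since $\|F_{\vt^0}g\|\asymp\|(I\otimes U^{0\top}\otimes I)g\|$, we get $\|(F_{\bar\vt}-F_{\vt^0})g\|\lesssim\omega\|F_{\vt^0}g\|$. With Step~1 and Proposition~\ref{p:cov}, this verifies the first hypothesis of Lemma~\ref{l:comp} with $C\omega$.

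For $v\in Z_k$ and $k\ge0$, the definition of $F_\vt$ and \eqref{e:J} give
\begin{equation}\label{e:two}
\big|\|v\|_{\tilde\vt}-\|v\|_{\vt^\star}\big|\lesssim\frac{d_\perp}{\sqrt m}\|g(v)\|,\qquad
\Big|\log\frac{\|v\|_{\bar\vt}}{\|v\|_{\tilde\vt}}\Big|\lesssim\frac{d_\kappa}{k+1}.
\end{equation}
The same holds in the discrete model. By \eqref{e:tail}, we may take $\tau_k=Cd_2/k$.

We claim that $|\rho|\gtrsim d_2$ on a space of dimension $T$. Fix a unit vector $y_0\in Y_1$, and let $\zeta_j$ be the $j$th column of $\bar U(\bar U^\top\bar U)^{-1}$. Then $|\zeta_j|\lesssim1$, and both $\bar U^\top\zeta_j$ and $U^{\star\top}\zeta_j$ equal the $j$th coordinate vector. In each of the two cases below, $v=v_y$ depends linearly and injectively on $b\in\R^T$, and we normalise $|b|=1$. Let $\Lambda'$ be a large constant.

\emph{Case $d_\perp\ge\Lambda'd_\kappa$.} Let $P^\star$ be the orthogonal projection onto the column space of $U^\star$. Projections of equal rank satisfy $\|(I-P^\star)P\|=\|(I-P)P^\star\|$, so $\|(I-P^\star)\bar U\|\asymp d_\perp/\sqrt m$. There is therefore a unit vector $\xi$ with $U^{\star\top}\xi=0$ for which $x=\sqrt m\,\bar U^\top\xi$ satisfies $|x|\asymp d_\perp$. Choose $j$ and the sign of $\xi$ so that $x_j\gtrsim d_\perp$. Take
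\[
y=b\otimes(\zeta_j+\gamma\sqrt m\,\xi)\otimes y_0,
\]
with a new small constant $\gamma$ and $m\ge\gamma^{-2}$. Lemma~\ref{l:test} gives $|v|+\|g(v)-y\|\le C\gamma$. The vectors $y_l=A_{f_l^\star}^{1/2}b\otimes J_{\kappa_l^\star}y_0$, $1\le l\le q$, have norms of order one, and
\begin{align*}
F_{\vt^\star}g(v)&=(1_{\{l=j\}}y_l)_l+\mathcal O(\gamma),\\
(F_{\tilde\vt}-F_{\vt^\star})g(v)&=\gamma(x_ly_l)_l+\mathcal O(\gamma d_\perp/\sqrt m).
\end{align*}
For $\gamma$ small and $m$ large, expanding the square gives
\[
\|v\|_{\tilde\vt}^2-\|v\|_{\vt^\star}^2\ge c\gamma d_\perp+c\gamma^2d_\perp^2,\qquad\|v\|_{\vt^\star}\lesssim1 .
\]
With $\gamma$ now fixed, $\|v\|_{\tilde\vt}/\|v\|_{\vt^\star}\ge1+cd_\perp$. By \eqref{e:two}, $1+\rho(v)\ge(1+cd_\perp)/(1+Cd_\kappa)$. Since $d_\kappa\lesssim1$, the claim follows for $\Lambda'$ large.

\emph{Case $d_\perp<\Lambda'd_\kappa$.} Let $j$ maximise $|\kappa_j^\star-\kappa_j^0|$, and take $y=b\otimes\zeta_j\otimes y_0$. Then $|v|+\|g(v)-y\|\lesssim m^{-1/2}$, so $\|v\|_{\bar\vt}$ and $\|v\|_{\vt^\star}$ are bounded. By \eqref{e:two} and the Lipschitz continuity of $F_\vt$,
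\[
\|v\|_{\bar\vt}^2-\|v\|_{\vt^\star}^2=b^\top A_{f_j^\star}b\,\big(\|J_{\kappa_j^0}y_0\|^2-\|J_{\kappa_j^\star}y_0\|^2\big)+\mathcal O(\Lambda'd_\kappa/\sqrt m).
\]
The fixed function $\kappa\mapsto\|J_\kappa y_0\|^2$ has a continuous, strictly negative derivative. The claim follows for $m_0$ large.

By \eqref{e:tr}, either $d_2\lesssim\eps$, or $|\rho^h|\gtrsim d_2$ on a space of dimension $T$. In the second case, Lemma~\ref{l:comp} gives $d_2^2\lesssim\omega(\omega+d_2\log m)$. In both cases, $d_2\lesssim\omega\log m$.

\paragraph{End of the proof.}
The three steps give $d\le C(\eps+d/\sqrt m)\log m$. For $m_0$ large, this implies $d\lesssim\eps\log m$, and hence $\omega\lesssim\eps$. Steps~1 and~2 now give $d_\sigma+d_1\lesssim\eps$. Finally, $\ell\asymp1$ when $R\le m$. \qed

\section{Proof of Theorem~\ref{t:fixed}}\label{app:fixed}

A fixed network satisfies Assumption~\ref{a:des}(i) with some $c_0$. As $h\to0$, we have $\ell\asymp\log(1/h)$ and $\eps\asymp h^2\ell^2$.

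\paragraph{Part (i).}
Apply Lemma~\ref{l:comp} with $\bar\vt=\vt^0$, $\omega=C\eps$, $N=1$ and $\tau_k=\infty$. It gives $|\rho^h(v)|\lesssim\eps$ for all $v\ne0$. By Proposition~\ref{p:cov}, $|S_{\vt^\star}-S_{\vt^0}|\lesssim\eps$. Non-singular Fisher information means that $\vt\mapsto S_\vt$ has an injective differential at $\vt^0$. With identifiability and compactness, this gives $|\vt-\vt^0|\lesssim|S_\vt-S_{\vt^0}|$ on $\Theta$, and the bound follows.

\paragraph{Part (ii).}
Meshes with an irregular pattern of diagonals are a known source of logarithms in pointwise finite element errors; see \citet{kopteva}. We compare two such meshes. The mesh $\mathcal G_+$ cuts each grid square along the diagonal parallel to the bisector of its quadrant, and $\mathcal G_-$ uses the other diagonal. We start with the lumped scheme and fix $\kappa=\kappa_j^0$.

For either diagonal, the Dirichlet energy on a grid square is half the sum of the squared differences along its sides. The two stiffness matrices therefore coincide. The lumped mass of a vertex is $h^2/12$ times the number of adjacent triangles. These numbers agree for the two meshes except at nine points: the origin, where they are $8$ and $4$, the corners of $\Omega$, and the midpoints of its sides. Thus $\bm D=\bm C_+-\bm C_-$ is diagonal with nine non-zero entries, all $\mathcal O(h^2)$, and $\bm D_{00}=h^2/3$.

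For a vertex $x$, let $g^x=G^h_\kappa\delta_x$. Its nodal values form a column of $\bm K^{-1}$, so $g^x(s)=g^s(x)$ for every vertex $s$. On both meshes,
\begin{equation}\label{e:green}
\|g^x\|\lesssim1,\qquad\|g^x\|_{L^\infty}\lesssim\ell,\qquad|g^x(s)|\lesssim1,
\end{equation}
where in the last bound $x$ is one of the nine points and $s\ne x$ is a site. To see this, consider first the Galerkin scheme. The first bound follows by duality from $\|\Pi_hw\|_{L^\infty}\lesssim\|w\|_{H^2}$, which is a consequence of (F1). The second follows from $\|g^x\|_{H^1}^2\lesssim g^x(x)$ and (F3). The third is (F4) with $w=0$, on a fixed disc that excludes $x$. By \eqref{e:lg}, which holds for any measure, and (F3), lumping changes $g^x$ uniformly by $\mathcal O(h^2\ell)$. This proves \eqref{e:green}.

Furthermore, $g^0(0)=\max_\chi\chi(0)^2/(\chi^\top\bm K\chi)\gtrsim\ell$. Indeed, the interpolant of $\log^+(1/\max\{|x|,h\})$ has value $\log(1/h)$ at the origin and energy $\mathcal O(\ell)$.

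The resolvent identity gives $g_-^s-g_+^s=\kappa^2\sum_x\bm D_{xx}g_+^s(x)g_-^x$ as nodal vectors. By \eqref{e:green}, the lumped norm of this difference is $\mathcal O(h^2\ell)$. Hence, for any sites $s$ and $s'$,
\begin{align*}
g_+^{s\top}\bm C_+g_+^{s'}-g_-^{s\top}\bm C_-g_-^{s'}
&=g_+^{s\top}\bm Dg_+^{s'}+\mathcal O(h^2\ell)\\
&=\tfrac13h^2g_+^0(0)^2\,1_{\{s=s'=0\}}+\mathcal O(h^2\ell).
\end{align*}
Let $S^\pm_\vt$ be the covariance matrices for the two meshes. Summing over the latent components gives
\[
S^+_{\vt^0}-S^-_{\vt^0}=H+\mathcal O(h^2\ell),\qquad H\succeq0,\qquad\tr H\gtrsim h^2\ell^2 .
\]
By the second assertion of Proposition~\ref{p:cov}, this also holds for the Galerkin scheme.

The derivative of $\mathcal D$ along a common shift of all the $\sigma_i^2$ is
\[
\dot{\mathcal D}_\pm(\vt)=\tr\{(S^\pm_\vt)^{-2}(S^\pm_\vt-S_{\vt^0})\}.
\]
It is Lipschitz in $\vt$ uniformly in $h$, since $\|g^h(v)\|_h\lesssim|v|$ for a fixed network. By Proposition~\ref{p:cov},
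\[
\dot{\mathcal D}_+(\vt^0)-\dot{\mathcal D}_-(\vt^0)=\tr(S_{\vt^0}^{-2}H)+\mathcal O(h^2\ell+\eps^2)\gtrsim h^2\ell^2 .
\]
So $|\dot{\mathcal D}(\vt^0)|\gtrsim h^2\ell^2$ for one of the two meshes. For that mesh, either $\vt^\star$ lies on the boundary of $\Theta$, at a fixed distance from $\vt^0$, or $\dot{\mathcal D}(\vt^\star)=0$. In both cases $|\vt^\star-\vt^0|\gtrsim h^2\ell^2$. \qed

\section{Proof of Theorem~\ref{t:low}}\label{app:low}

For $n_0$ large, $m$ is large, $R\le m/2$ and $\eps\asymp h^2\sqrt m$. The upper bound follows from Theorem~\ref{t:main} and compactness. For the lower bound, we may assume that $\vt^\star$ is an interior point of $\Theta$. We keep the notation $d$ and $d_\kappa$, and put $\bar m=m/|\Omega|$.

\paragraph{Diagonalisation.}
The three-point rule with equal weights is exact for quadratics. Hence $\bar m^{-1}\sum_aw(s_a)\chi(s_a)=(w,\chi)$ whenever $w$ and $\chi$ are linear on each small triangle. Let $\phi_1,\dots,\phi_R$ be orthonormal eigenfunctions of $L^h_\kappa$, with increasing eigenvalues $\lambda_k$ at $\kappa^0$ and $\lambda_k^\star$ at $\kappa^\star$. The vectors $\bm\phi_k=\bar m^{-1/2}(\phi_k(s_a))_a$ are then orthonormal, and they diagonalise the spatial covariance of the LR-SSM for every $\vt$.

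Put $\mu_k=\bar m^{-1}\sum_a\phi_k(s_a)\delta_{s_a}$. The fitted and true variances of $W\eta$ along $\bm\phi_k$ are
\[
\nu_k^\star=\frac{\bar m(U^\star)^2}{(\lambda_k^\star)^2},\qquad
\nu_k=\frac{\bar m(U^0)^2}{\lambda_k^2}(1+b_k),\qquad
b_k=\lambda_k^2\|G_{\kappa^0}\mu_k\|^2-1 .
\]
Along any unit vector orthogonal to all the $\bm\phi_k$, the fitted variance of $W\eta$ is zero, and the true one is $\mathcal O(\eps^2)$ by \eqref{e:strong}.

\paragraph{Distortion of each mode.}
We claim that
\begin{equation}\label{e:b}
0\le b_1\lesssim h^2,\qquad b_k\asymp h^2k\quad(2\le k\le R).
\end{equation}
Take $\kappa=\kappa^0$. Since $G_\kappa^h\mu_k=\phi_k/\lambda_k$, \eqref{e:strong} gives $\|G_\kappa\mu_k\|\le\lambda_k^{-1}+Ch^2$. The upper bounds follow from (F2).

For the lower bounds, put $w=L_\kappa^{-1}\phi_k$, so that $\|G_\kappa\mu_k\|\ge(G_\kappa\mu_k,\phi_k)=\int w\,d\mu_k$. For $k=1$ the function $\phi_1$ is constant, and this integral equals $\lambda_1^{-1}$. For $k\ge2$, subtract from $w$ its interpolant on the small triangles. Exactness of the rule and (F1) give
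\[
\int w\,d\mu_k=(w,\phi_k)+\mathcal O(h^2/n^2)=\lambda_k^{-1}+a_\kappa(e_k,e_k)+\mathcal O(h^2/n^2),
\]
where $e_k=w-\Pi_hw=w-\phi_k/\lambda_k$. We bound the energy of $e_k$ from below with the bubble function device of \citet{verfurth}. On each mesh triangle, let $\chi$ be $\phi_k$ times the product of the barycentric coordinates. Then $\|\chi\|_{H^1}\lesssim1/h$, $(\phi_k,\chi)\gtrsim1$ and $(\nabla\phi_k,\nabla\chi)=0$. Hence
\[
a_\kappa(e_k,\chi)=(1-\kappa^2/\lambda_k)(\phi_k,\chi)\gtrsim1,
\]
because $\lambda_k-\kappa^2$ is at least the first positive Neumann eigenvalue of $\Omega$. Thus $a_\kappa(e_k,e_k)\gtrsim h^2$, and \eqref{e:b} holds for $n_0$ large.

\paragraph{Score equations.}
Put
\[
w_k=\frac{\nu_k^\star}{\nu_k^\star+\sigma^{2,\star}}\asymp\min\Big\{1,\frac m{k^2}\Big\},\qquad
z_k=\frac{\nu_k}{\nu_k^\star}-1,\qquad z_0=\frac{\sigma^{2,0}}{\sigma^{2,\star}}-1,
\]
and $\tau=1-(U^0/U^\star)^2$. Then $1-\tau\asymp1$, all the $z_k$ are bounded, and
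\begin{equation}\label{e:z}
z_k=-\tau+(1-\tau)b_k+\mathcal O(d_\kappa/k)\qquad(1\le k\le R).
\end{equation}
Let $\alpha_1,\dots,\alpha_T$ be the eigenvalues of $A_{f^\star}$. Since $f^0=0$, the ratio of true to fitted variance in the space-time mode $(t,k)$ is $1+r_k(\alpha_t)$, where
\[
r_k(\alpha)=\frac{1+w_kz_k+(1-w_k)z_0}{1+(\alpha-1)w_k}-1 .
\]
Stationarity of $\mathcal D$ in $U$, in $\kappa$, and under a common rescaling of $U^2$ and $\sigma^2$ gives, respectively,
\begin{equation}\label{e:score}
\sum_kx_k=0,\qquad\sum_k\frac{x_k}{\lambda_k^\star}=0,\qquad\sum_k\bar r_k+(m-R)\{z_0+\mathcal O(\eps^2)\}=0 .
\end{equation}
Here $\bar r_k$ and $x_k$ are the averages over $\alpha=\alpha_1,\dots,\alpha_T$ of $r_k(\alpha)$ and of $r_k(\alpha)\alpha w_k/\{1+(\alpha-1)w_k\}$. For $\alpha\asymp1$, the first two derivatives of both functions are $\mathcal O(w_k)$. Also $|\alpha_t-1|\lesssim|f^\star|$, and the mean of the $\alpha_t$ is $1/(1-f^{\star2})$. Expanding at $\alpha=1$ gives
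\begin{equation}\label{e:x}
\begin{aligned}
\bar r_k&=w_kz_k+(1-w_k)z_0+\mathcal O(w_kf^{\star2}),\\
x_k&=w_k^2z_k+\mathcal O\{w_k(|z_0|+f^{\star2})\}.
\end{aligned}
\end{equation}

\paragraph{End of the proof.}
Let $N=\min\{R,\sqrt m\}$. Then $\sum w_k\asymp\sum w_k^2\asymp N$, and $\sum w_k^2b_k\gtrsim h^2N^2$ by \eqref{e:b}. Since $x_k=w_k^2b_k+\mathcal O(w_kd)$, the first score equation gives
\[
d\gtrsim h^2N\asymp\min\{1,\eps\}.
\]
This proves the theorem when $\eps$ exceeds any fixed positive constant.

Now let $\eps$ be small, so that $N=\sqrt m$. Then
\[
\sum_k\frac{w_k}k\asymp\sum_k\frac{w_k^2}k\asymp\log m,\qquad
\sum_kw_kb_k\lesssim\eps\sqrt m\log m,\qquad\sum_k\frac{w_k^2b_k}k\lesssim\eps .
\]
Theorem~\ref{t:main} gives $|\tau|+|f^\star|\lesssim\eps$ and $d_\kappa\lesssim\eps\log m$. By \eqref{e:z}, $\sum w_k|z_k|\lesssim\eps\sqrt m\log m$. The third equation in \eqref{e:score} then gives
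\[
|z_0|+f^{\star2}\lesssim\theta\eps,\qquad\theta=\eps+m^{-1/2}\log^2m,
\]
and $\theta$ may be taken as small as we wish. Inserting \eqref{e:z} and \eqref{e:x} into the first equation yields
\[
\tau\sum_kw_k^2\ge(c-C\theta)\,\eps\sqrt m,
\]
so $\tau\gtrsim\eps$. The second equation, with $\lambda_k^\star\asymp k$, yields
\[
\tau\log m\lesssim\eps+d_\kappa+\theta\eps\log m .
\]
For $\theta$ small and $m$ large, we conclude that $d\ge d_\kappa\gtrsim\eps\log m\asymp\sqrt m\log m/R$. \qed

\begin{thebibliography}{99}\small

\bibitem[Almeida-Sousa et al.(2026)]{abs}
Almeida-Sousa, K. J. R., Bolin, D., and Simas, A. B. (2026). Mass lumping and numerical quadrature for approximation of fractional elliptic differential equations driven by Gaussian white noise. arXiv:2608.08658.

\bibitem[Bolin(2026)]{bolin}
Bolin, D. (2026). Operator-matched spatial regression. arXiv:2609.12094.

\bibitem[Bolin et al.(2018)]{bkk}
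Bolin, D., Kirchner, K., and Kov\'acs, M. (2018). Weak convergence of Galerkin approximations for fractional elliptic stochastic PDEs with spatial white noise. \emph{BIT}, 58:881--906.

\bibitem[Brenner and Scott(2008)]{bs}
Brenner, S. C. and Scott, L. R. (2008). \emph{The Mathematical Theory of Finite Element Methods}. Springer, 3rd edition.

\bibitem[Cox and Kirchner(2020)]{ck}
Cox, S. G. and Kirchner, K. (2020). Regularity and convergence analysis in Sobolev and H\"older spaces for generalized Whittle--Mat\'ern fields. \emph{Numer. Math.}, 146:819--873.

\bibitem[Grisvard(1985)]{grisvard}
Grisvard, P. (1985). \emph{Elliptic Problems in Nonsmooth Domains}. Pitman.

\bibitem[Guinness(2022)]{guinness}
Guinness, J. (2022). Inverses of Mat\'ern covariances on grids. \emph{Biometrika}, 109:535--541.

\bibitem[Kopteva(2019)]{kopteva}
Kopteva, N. (2019). Logarithm cannot be removed in maximum norm error estimates for linear finite elements in 3D. \emph{Math. Comp.}, 88:1527--1532.

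\bibitem[Lindgren et al.(2011)]{lrl}
Lindgren, F., Rue, H., and Lindstr\"om, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. \emph{J. R. Stat. Soc. B}, 73:423--498.

\bibitem[Rodeschini et al.(2025)]{source}
Rodeschini, J., Tedesco, L., Finazzi, F., Otto, P., and Fass\`o, A. (2025). Multivariate low-rank state-space model with SPDE approach for high-dimensional data. arXiv:2509.12825.

\bibitem[Sanz-Alonso and Yang(2022)]{say}
Sanz-Alonso, D. and Yang, R. (2022). Finite element representations of Gaussian processes: balancing numerical and statistical accuracy. \emph{SIAM/ASA J. Uncertain. Quantif.}, 10:1323--1349.

\bibitem[Schatz and Wahlbin(1977)]{sw77}
Schatz, A. H. and Wahlbin, L. B. (1977). Interior maximum norm estimates for finite element methods. \emph{Math. Comp.}, 31:414--442.

\bibitem[Schatz and Wahlbin(1995)]{sw95}
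Schatz, A. H. and Wahlbin, L. B. (1995). Interior maximum-norm estimates for finite element methods, Part II. \emph{Math. Comp.}, 64:907--928.

\bibitem[Stein(2014)]{stein}
Stein, M. L. (2014). Limitations on low rank approximations for covariance matrices of spatial data. \emph{Spat. Stat.}, 8:1--19.

\bibitem[Verf\"urth(1994)]{verfurth}
Verf\"urth, R. (1994). A posteriori error estimation and adaptive mesh-refinement techniques. \emph{J. Comput. Appl. Math.}, 50:67--83.

\bibitem[White(1982)]{white}
White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica}, 50:1--25.

\bibitem[Zhang(2004)]{zhang}
Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.}, 99:250--261.

\end{thebibliography}
\end{document}
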